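# Sketched Distributed Deep Learning: A Simpler Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Random sketching reduces the amount of data that clients exchange when they train a model together. Shrivastava, Isik, Li, Koyejo and Banerjee (NeurIPS 2024) gave convergence bounds for deep networks trained with sub-Gaussian sketches of polylogarithmic size, with rates governed by the Hessian spectrum. We give a short, self-contained proof of these bounds for one or many local steps. We bound the loss by a single quadratic and measure the sketching error in the norm of that quadratic. This removes the eigenvector expansion and the union bounds over parameters, and it closes a gap in the original treatment of the Taylor remainder. Two requirements of the original argument are made explicit: the sketch is redrawn in every round, and the iterates remain where the derivative bounds hold.

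## 1 Introduction

In distributed learning, clients compute updates on their own data and a server averages them. For a model with $p$ parameters, an update costs $p$ numbers per round. Sketching reduces the cost to $b\ll p$. A client sends $Ru$ in place of its update $u$, where $R\in\mathbb R^{b\times p}$ is a shared random matrix, and the receiver uses $R^\top Ru$. This estimate is unbiased, but its squared error is of order $(p/b)\|u\|^2$. Analyses based on smoothness alone therefore lose a factor $p/b$ [2].

Shrivastava et al. [1] observed that the error matters only in directions where the loss is curved. Their main results, Theorems 1 and 2 (formally D.1 and D.2), give linear convergence under the Polyak–Łojasiewicz (PL) condition, up to a drift term when there are $K>1$ local steps. The rates depend on $\kappa$, the ratio of the nuclear norm of the predictor Hessian to its spectral norm. Their proof controls the sketch on every Hessian eigenvector of each of the $N$ training samples, in each of the $T$ rounds.

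This paper makes three contributions, compared with [1] in Table 1.

1. **A shorter proof.** One elementary tail bound and the triangle inequality give a descent inequality for an arbitrary update. Both theorems follow in a few lines. Appendices A and D replace the whole convergence argument of [1].
2. **A valid quadratic bound.** The argument in [1] treats the Hessian as constant along a step. We prove the required inequality by splitting the step in two. One part changes neither the forward pass nor the backward pass, so Taylor's theorem is needed only for the other part.
3. **The size of $\kappa$.** Our quadratic bound counts neurons. Appendix B shows that $\kappa$ is at least a constant multiple of this count, which recovers the polylogarithmic sketch size of [1].

The second and third items serve only to close the gap. If the expansion used in [1] is granted, the first is a complete proof (Remark 3.1).

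| | Shrivastava et al. [1] | This paper |
|---|---|---|
| Concentration bound | adapted from [2] | proved directly |
| Events per round | at least $pN$ | two |
| $K=1$ and $K>1$ | two three-term computations | one descent inequality |
| Taylor remainder | omitted | bounded |
| Order of sketch size | $\varepsilon^{-2}\log^3(p^2NT/\delta)$ for $K=1$ | $\varepsilon^{-2}\log(2N/\delta)\log(2T/\delta)$ for all $K$ |

*Table 1: The two proofs, for sketch accuracy $\varepsilon$ and failure probability $\delta$.*

## 2 Related Work

**Communication-Efficient Distributed Learning.** Song et al. [2] analyze sketched updates under smoothness, and Rothchild et al. [3] avoid the dimension factor through a heavy-hitter assumption. The closest work is [1], whose setting and statements we follow. Chen, Li and Banerjee [4] extend its approach to adaptive optimizers, with a fresh sketch in each round and the same inner-product estimate from [2].

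**Sketching and Curvature.** The idea of paying for the trace of a dominating matrix is not new. Yue et al. [5] use it to obtain bounds in expectation for Gaussian sketches and strongly convex losses, assuming that one matrix dominates every Hessian. Malladi et al. [6] assume a local dominating matrix for zeroth-order training. Akiyama [7] treats the dependence of the Taylor remainder on the random direction under a global nuclear-norm bound, for Gaussian directions and in expectation. These results do not give the high-probability, sub-Gaussian, multi-step statements of [1].

Lemma 3.1 is a case of approximate matrix multiplication [8, 9]. Using convexity to avoid a union bound follows Kane and Nelson [9], who work with moments. The PL recursion [10] and the bound on local drift [11] are standard.

**Hessians of Deep Networks.** The $O(1/\sqrt m)$ bound on the predictor Hessian at width $m$ comes from Liu, Zhu and Belkin [12] and Banerjee et al. [13]. Granziol [14] and Singh, Bachmann and Hofmann [15] bound Hessian ranks in terms of the number of neurons. Weight changes orthogonal to a layer's input are used in continual learning to preserve its output [16]. Lemma 3.2 is a version of the rank bounds for finite steps, which we have not seen stated before.

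**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the sum of the singular values. The entrywise product is $\odot$, and $\tilde O$ hides logarithmic factors.

## 3 Sketching for Distributed Learning

There are $C$ clients. Client $c$ holds $n_c$ samples, and $N=\sum_c n_c$. The objective is

$$\mathcal L=\frac1C\sum_{c=1}^C\mathcal L_c,\qquad \mathcal L_c(\theta)=\frac1{n_c}\sum_{i=1}^{n_c}\ell\big(y_{i,c},f(\theta;x_{i,c})\big).\tag{1}$$

The predictor has depth $L$, width $m$ and parameters $\theta=(W^{(1)},\dots,W^{(L)},v)\in\mathbb R^p$. With $m_0=d$ and $m_l=m$ for $l\ge1$, it is given by

$$\alpha^{(0)}=x\in\mathbb R^d,\quad z^{(l)}=\frac{W^{(l)}\alpha^{(l-1)}}{\sqrt{m_{l-1}}},\quad \alpha^{(l)}=\phi(z^{(l)}),\quad f(\theta;x)=\frac{v^\top\alpha^{(L)}}{\sqrt m}.\tag{2}$$

**Assumption 3.1 (Activation).** $\phi$ is twice differentiable, with $|\phi'|\le1$ and $|\phi''|\le\beta_\phi$.

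**Assumption 3.2 (Loss).** As a function of the prediction, $\ell$ satisfies $|\ell'|\le c_l$ and $|\ell''|\le c_s$.

**Assumption 3.3 (Initialization).** The entries of the matrices $W_0^{(l)}$ are independent $\mathcal N(0,\sigma_0^2)$ variables, where $\sigma_0\in[\sigma_1/4,\sigma_1/2]$ for a constant $\sigma_1>0$. Also $\|v_0\|=1$, and the inputs satisfy $\|x\|^2=d$.

The range for $\sigma_0$ contains the value chosen in [1]. The input scaling is that of [13], from which [1] takes its constants. Assumptions 3.1 and 3.2 are in force throughout.

Fix radii $\rho,\rho_1$. Let $B(\rho)$ be the convex set on which $\|W^{(l)}-W_0^{(l)}\|\le\rho$ for all $l$ and $\|v-v_0\|\le\rho_1$. Let $\varrho$ and $c_H$ be any numbers such that, for all training inputs,

$$\|\nabla f\|\le\varrho\quad\text{and}\quad\|\nabla^2f\|\le c_H/\sqrt m\qquad\text{on }B(\rho).\tag{3}$$

The theorems of [1] use particular values from [13], valid with probability at least $1-2(L+1)/m$ over the initialization. Our proof works for any values satisfying (3). Put

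$$h=c_lc_H/\sqrt m,\qquad \beta=c_s\varrho^2+h,\qquad \mathcal B=B(\rho/3).$$

### 3.1 Sketching-Based Distributed Learning

**Choice of sketching matrix.** The rows of $R$ are $\xi_1^\top/\sqrt b,\dots,\xi_b^\top/\sqrt b$, where the $\xi_k$ are independent and

$$\mathbb E\,\xi_k\xi_k^\top=I,\qquad \mathbb E\exp\big(\langle\xi_k,w\rangle^2/\nu^2\big)\le2\quad\text{for every unit vector }w.\tag{4}$$

With $\nu$ an absolute constant, this covers the class defined in [1, Section 3.1]. Entries within a row may be dependent. Note that (4) forces $\nu\ge1$.

**Algorithm 1.** For $t=1,\dots,T$:

1. Draw a shared sketch $R_t$ satisfying (4), independently of the past.
2. Client $c$ sets $\theta_{c,0}=\theta_{t-1}$ and computes $\theta_{c,k+1}=\theta_{c,k}-\eta_{\rm local}\nabla\mathcal L_c(\theta_{c,k})$ for $0\le k<K$. It sends $R_t(\theta_{c,K}-\theta_{c,0})$.
3. The server broadcasts $\eta_{\rm global}$ times the average message. Each client multiplies this by $R_t^\top$ and adds the result to $\theta_{t-1}$.

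Writing $\eta=\eta_{\rm global}\eta_{\rm local}$, we have

$$\theta_t=\theta_{t-1}-R_t^\top R_tu_t,\qquad u_t=\frac\eta C\sum_{c=1}^C\sum_{k=0}^{K-1}\nabla\mathcal L_c(\theta_{c,k}).\tag{5}$$

We need one property of the sketch, proved in Appendix A.

**Lemma 3.1.** *Fix $u\in\mathbb R^p$, a matrix $S$ with $p$ columns, and $\varepsilon\in(0,1]$. Then*

$$\Pr\Big[\|S(R^\top Ru-u)\|>\varepsilon\|S\|_F\|u\|\Big]\le2\exp\Big(-\frac{b\varepsilon^2}{4\nu^4}\Big).$$

### 3.2 Limitations of the Existing Analysis

Three points in [1] affect how its theorems must be read.

**Reuse of the sketch.** The algorithm in [1] keeps one matrix $R$, while the text allows a new one in each round. The argument needs a new one, because it applies bounds for fixed vectors to gradients that depend on earlier sketches.

For an example, take least squares with a linear predictor and the standard basis as inputs, so that $\mathcal L(\theta)=\|\theta-\theta^*\|^2/(2p)$. This model is not of the form (2), but it has every property used in the single-step proof of [1], with PL constant $1/p$, $c_s=\varrho=1$ and $c_H=0$. A fixed Gaussian $R$ confines the iterates to $\theta_0+\operatorname{range}(R^\top)$. In expectation, this range captures a fraction $b/p$ of $\|\theta^*-\theta_0\|^2$. By Markov's inequality, with probability at least $1-2b/p$ the loss never falls below $\mathcal L(\theta_0)/2$. The claimed bound would put it below that level after $O(p)$ rounds with polylogarithmic $b$.

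**Location of the iterates.** The proof in [1] uses (3) at every iterate, without specifying the radii or showing that the iterates remain in the ball. We keep this condition visible, as [13] does. We say that the run *leaves* $\mathcal B$ if one of $\theta_1,\dots,\theta_T$, or a point at which a client evaluates a gradient, lies outside $\mathcal B$.

**The Taylor remainder.** Equation (33) of [1] equates $\mathcal L(\theta_t)$ with its second-order Taylor polynomial at $\theta_{t-1}$. In a correct expansion the Hessian is evaluated at an intermediate point. Its eigenvectors then depend on $R_t$, and the union bound over them no longer applies. The next subsection resolves this.

### 3.3 Restricted Strong Smoothness (RSS)

**Definition 1.** The loss satisfies $\mathrm{RSS}(r)$ if there are matrices $A_\theta\succeq0$, measurable in $\theta$, such that whenever $\theta,\theta+\Delta\in\mathcal B$,

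$$\mathcal L(\theta+\Delta)\le\mathcal L(\theta)+\langle\nabla\mathcal L(\theta),\Delta\rangle+\tfrac12\Delta^\top A_\theta\Delta,\qquad\|A_\theta\|\le\beta,\qquad\operatorname{tr}A_\theta\le c_s\varrho^2+rh.\tag{6}$$

The matrix $A_\theta$ does not depend on $\Delta$, so it is determined before the next sketch is drawn.

**Lemma 3.2.** *The loss of the network (2) satisfies $\mathrm{RSS}(2Lm)$.*

The proof is in Appendix C.

**Remark 3.1.** We use (6) only between consecutive iterates. Suppose one grants equation (33) of [1], together with its assumption that $H=\ell'\nabla^2f$ satisfies $\|H\|_*\le\kappa\|H\|$ at each iterate and sample. Then (6) holds between consecutive iterates with $r=\kappa$, for any predictor satisfying (3). Indeed, one can take $A_\theta$ to be the average of $c_s\nabla f\nabla f^\top+(H^2)^{1/2}$ with the weights in (1).

## 4 RSS-Based Analysis for Sketching-Based Distributed Learning

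### 4.1 Assumptions

Let $\mathcal L^*=\inf\mathcal L$ and $\mathcal E_t=\mathcal L(\theta_t)-\mathcal L^*$. Fix $\kappa\ge1$ and $\varepsilon,\delta\in(0,1)$.

**Assumption 4.1 (PL condition).** For some $\mu>0$, $\|\nabla\mathcal L\|^2\ge2\mu(\mathcal L-\mathcal L^*)$ on $\mathcal B$.

**Assumption 4.2 (Hessian spectrum).** At $\theta_0$, the matrix $H=\ell'\nabla^2f$ of each sample satisfies $\|H\|_*\le\kappa\|H\|$.

The proof in [1] uses the second assumption at $\theta_0$ and at the later iterates. Define

$$\tau=c_s\varrho^2+\kappa h,\qquad M=\Big(\sqrt\beta+\frac\varepsilon4\sqrt\tau\Big)^2,\qquad M_0=\beta+(2\varepsilon+\varepsilon^2)\tau.\tag{7}$$

Here $M_0=(1+\varepsilon)^2c_s\varrho^2+h\big(1+\kappa(2\varepsilon+\varepsilon^2)\big)$ is the curvature constant of [1]. Since $\beta\le\tau$, we have $M\le M_0$.

In Theorems 1 and 2 the point $\theta_0$ is fixed, $r$ is any number for which $\mathrm{RSS}(r)$ holds, and

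$$b\ge\frac{64\nu^4\chi}{\varepsilon^2}\log\frac{4T}\delta,\qquad\chi=\max\{1,r/\kappa\}.\tag{8}$$

In the situation of Remark 3.1, $\chi=1$. Without it, Lemma 3.2 allows $r=2Lm$, and Theorem 3 shows that a polylogarithmic $b$ still suffices.

### 4.2 Single Local Step ($K=1$)

**Theorem 1.** *Suppose that Assumption 4.1 and (8) hold, that $K=1$, and that $0<\eta\le(1-\varepsilon)/M$. With probability at least $1-\delta$, either the run leaves $\mathcal B$ or*

$$\mathcal E_T\le\mathcal E_0\,e^{-\mu(1-\varepsilon)\eta T}.\tag{9}$$

**Remark 4.1.** Theorem D.1 of [1] states (9) for a suitable constant $\varepsilon$ and $\eta=2(1-\varepsilon)/M_0$. Its derivation supports half this step, since its equation (63) gives no contraction at the printed value. Theorem 1 covers the half step for every $\varepsilon$. It also covers the printed step whenever $\varepsilon\ge\min\{2/3,\beta/\tau\}$, because then

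$$M_0-2M\ge\big(\varepsilon+\tfrac78\varepsilon^2\big)\tau-\beta\ge0.$$

### 4.3 Multiple Local Steps ($K>1$)

**Theorem 2.** *Suppose that Assumption 4.1 and (8) hold, that $\|\nabla\mathcal L_c\|\le G$ on $\mathcal B$ for all $c$, and that $0<\eta\le1/(2\mu K(1-\varepsilon))$. With probability at least $1-\delta$, either the run leaves $\mathcal B$ or*

$$\mathcal E_T\le\mathcal E_0\,e^{-2(1-\varepsilon)\mu\eta KT}+\frac{\eta C_2KG^2}{2\mu},\qquad C_2=\frac1{1-\varepsilon}\left[\frac{(1+\varepsilon)\beta}{2\eta_{\rm global}}+\frac M2\right].\tag{10}$$

The proof in [1] sets $\eta_{\rm global}=1$ and obtains the constant $[(1+\varepsilon)\beta+M_0/2]/(1-\varepsilon)$. Our $C_2$ is no larger for every $\eta_{\rm global}\ge1/2$. Theorems 1 and 2 are proved in Appendix D.

### 4.4 Communication Efficiency

**Theorem 3.** *Under Assumption 3.3 there is a constant $c_1=c_1(L,\phi,\sigma_1)$ such that the following holds outside an event of probability $\delta$ over $\theta_0$. If $\theta_0$ satisfies Assumption 4.2, then Theorems 1 and 2 hold for the network (2) with (8) replaced by*

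$$b\ge\frac{c_1\nu^4}{\varepsilon^2}\log\frac{2N}\delta\,\log\frac{2T}\delta.\tag{11}$$

*In particular, for fixed $\varepsilon$ and $\nu$, the bound (10) reaches any target $\zeta\in(0,\mathcal E_0)$ with a total communication of*

$$\tilde O\left(C\max\left\{1,\frac{C_2G^2}{2\mu^2(1-\varepsilon)\zeta}\right\}\log\frac{2\mathcal E_0}\zeta\right)$$

*real numbers.*

The two failure probabilities add up to $2\delta$, and halving $\delta$ changes only $c_1$. The size (11) is $O(\varepsilon^{-2}\log^3(p^2NT/\delta))$, so we recover the sketch size, rates and communication bound of [1]. The proof is in Appendix E.

## 5 Discussion and Conclusion

The convergence bounds rest on two facts. The loss lies below a quadratic that is determined before the sketch is drawn, and the sketching error in that quadratic's norm is controlled by its trace.

The proof also bears on how the bounds should be interpreted. They hold as inequalities in $\kappa$. However, Lemma B.1 shows that for fixed $L$, $\sigma_1$ and nonconstant $\phi$, the parameter $\kappa$ grows at least linearly with the width. The premise $\kappa=O(1)$ in [1] therefore cannot hold uniformly over wide networks of the form (2).

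Theorems 1 and 2 remain useful without that premise, since they do not use Assumption 4.2. Setting $\kappa=1$ in them gives the rate of uncompressed gradient descent, up to constants, with $b=O(Lm\log(4T/\delta))$. For fixed $L\ge2$, this is $O(\sqrt p\,\log(4T/\delta))$.

**Limitations.** Like [1], we do not prove that the iterates remain where (3) holds. We also use (3) on a ball with three times the matrix radius of $\mathcal B$. The constant in (11) depends on $L$, $\phi$ and $\sigma_1$, as $\varrho$ and $c_H$ do; under Remark 3.1 the constant in the sketch size is absolute. Count-Sketch, used in the experiments of [1], has dependent rows and is covered neither by the definition there nor by (4).

## A Sketching Guarantee

*Proof of Lemma 3.1.* By homogeneity, assume $\|u\|=\|S\|_F=1$. Put $e=R^\top Ru-u$.

For a unit vector $w$, let $Y_k=\langle\xi_k,w\rangle\langle\xi_k,u\rangle/\nu^2$. The inequality $|xy|\le(x^2+y^2)/2$, convexity of the exponential and (4) give $\mathbb E\exp|Y_k|\le2$. For $|s|\le1$, the exponential series then gives

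$$\mathbb E\exp(sY_k)\le1+s\,\mathbb EY_k+s^2\big(\mathbb E\exp|Y_k|-1\big)\le\exp(s\,\mathbb EY_k+s^2).$$

The $Y_k$ are independent, and $\sum_k(Y_k-\mathbb EY_k)=b\langle w,e\rangle/\nu^2$. Hence, with $\lambda=sb/\nu^2$,

$$\mathbb E\cosh(\lambda\langle w,e\rangle)\le\exp(bs^2).$$

Now $\|Se\|^2$ is a convex combination of the numbers $\langle w_j,e\rangle^2$, where the $w_j$ are the normalized nonzero rows of $S$. The function $y\mapsto\cosh(\lambda\sqrt y)$ is convex on $[0,\infty)$, because its power series has nonnegative coefficients. Jensen's inequality gives

$$\mathbb E\cosh(\lambda\|Se\|)\le\exp(bs^2).$$

Take $s=\varepsilon/(2\nu^2)$. By Markov's inequality,

$$\Pr[\|Se\|>\varepsilon]\le2\exp(bs^2-\lambda\varepsilon)=2\exp\big(-b\varepsilon^2/(4\nu^4)\big).\qquad\square$$

## B Dimension Dependence

The following lemma is used only to pass from (8) to (11).

**Lemma B.1.** *Suppose that Assumption 3.3 holds and $\phi$ is not constant. There is $c_0=c_0(L,\phi,\sigma_1)\in(0,1]$ such that for each input $x$, with probability at least $1-3L\exp(-c_0m)$,*

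$$\|\nabla^2f(\theta_0;x)\|_*\ge c_0m\,\|\nabla^2f(\theta_0;x)\|>0.$$

*Proof.* Implied constants depend only on $L,\phi,\sigma_1$. We use the standard bound

$$\Pr\big[\|Z\|>\sqrt n+\sqrt{n'}+s\big]\le\exp(-s^2/2)$$

for an $n\times n'$ matrix $Z$ of independent standard Gaussians [17, Theorem II.13]. Choose a compact interval $J$ of positive length on which neither $\phi$ nor $\phi'$ vanishes.

Suppose that $\|\alpha^{(l-1)}\|=\Theta(\sqrt{m_{l-1}})$, as is true for $l=1$. Given the earlier layers, the entries of $z^{(l)}$ are independent centered Gaussians of variance $\Theta(1)$. By Hoeffding's inequality and the bound above, each of the following fails with probability at most $\exp(-\Omega(m))$:

- $\Omega(m)$ entries of $z^{(l)}$ lie in $J$;
- $\|z^{(l)}\|=O(\sqrt m)$;
- $\|W^{(l)}\|=O(\sqrt m)$, if $l\ge2$.

Since $|\phi(z)|\le|\phi(0)|+|z|$, the first two give $\|\alpha^{(l)}\|=\Theta(\sqrt m)$. By induction, all three hold in every layer with the stated probability.

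*Nuclear norm.* Consider the block of $\nabla^2f$ with rows indexed by $v$ and columns indexed by $W^{(L)}$. Its $m$ rows have disjoint supports, so its singular values are the row norms

$$|\phi'(z_j^{(L)})|\,\|\alpha^{(L-1)}\|/\sqrt{m\,m_{L-1}},\qquad j=1,\dots,m.$$

These sum to $\Omega(\sqrt m)$. Passing to a submatrix cannot increase the nuclear norm, so $\|\nabla^2f\|_*=\Omega(\sqrt m)$.

*Spectral norm.* Let dots denote derivatives along a line through $\theta_0$ with unit speed. Then $\dot\alpha^{(0)}=\ddot\alpha^{(0)}=0$, and

$$\dot z^{(l)}=\frac{\dot W^{(l)}\alpha^{(l-1)}+W^{(l)}\dot\alpha^{(l-1)}}{\sqrt{m_{l-1}}},\qquad\ddot z^{(l)}=\frac{2\dot W^{(l)}\dot\alpha^{(l-1)}+W^{(l)}\ddot\alpha^{(l-1)}}{\sqrt{m_{l-1}}},$$

$$\|\dot\alpha^{(l)}\|\le\|\dot z^{(l)}\|,\qquad\|\ddot\alpha^{(l)}\|\le\|\ddot z^{(l)}\|+\beta_\phi\|\dot z^{(l)}\|^2.$$

By induction, these four vectors have norm $O(1)$. Thus $\ddot f=(2\dot v^\top\dot\alpha^{(L)}+v^\top\ddot\alpha^{(L)})/\sqrt m=O(1/\sqrt m)$, uniformly in the direction. So $\|\nabla^2f\|=O(1/\sqrt m)$, and the lemma follows. $\square$

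## C Restricted Strong Smoothness

*Proof of Lemma 3.2.* Fix $\theta\in\mathcal B$ and one sample. Backpropagation computes

$$q^{(L)}=\phi'(z^{(L)})\odot\frac v{\sqrt m},\qquad q^{(l-1)}=\phi'(z^{(l-1)})\odot\frac{(W^{(l)})^\top q^{(l)}}{\sqrt m}\quad(l\ge2).$$

The blocks of $\nabla f$ are $q^{(l)}(\alpha^{(l-1)})^\top/\sqrt{m_{l-1}}$ and $\alpha^{(L)}/\sqrt m$. Let $V$ be the space of perturbations $(D^{(1)},\dots,D^{(L)},0)$ such that

$$D^{(l)}\alpha^{(l-1)}=0\quad(l\ge1),\qquad(D^{(l)})^\top q^{(l)}=0\quad(l\ge2).$$

Counting the zero last block, there are $Lm+(L-1)m+m=2Lm$ linear conditions. So the orthogonal projection $\Pi$ onto $V^\perp$ has trace at most $2Lm$.

Add an element of $V$ to $\theta$. By induction up the layers, no $z^{(l)}$ or $\alpha^{(l)}$ changes. By induction down the layers, no $q^{(l)}$ changes. Hence **both $f$ and $\nabla f$ are constant on $\theta+V$**. In particular, $\nabla f(\theta)\perp V$.

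Now let $\theta+\Delta\in\mathcal B$, and put $\bar\theta=\theta+(I-\Pi)\Delta\in\theta+V$. The map $I-\Pi$ sets the last block to zero and acts on the $l$-th matrix block as $D\mapsto QDP$. Here $P$ and $Q$ are the orthogonal projections onto $(\alpha^{(l-1)})^\perp$ and $(q^{(l)})^\perp$, with $Q=I$ for $l=1$. This map does not increase spectral norms, and the matrix blocks of $\Delta$ have norm at most $2\rho/3$. Therefore $\bar\theta\in B(\rho)$.

Apply Taylor's theorem on the segment from $\bar\theta$ to $\bar\theta+\Pi\Delta=\theta+\Delta$, which lies in $B(\rho)$. Writing $f$ and $\nabla f$ for their common values at $\theta$ and $\bar\theta$, we get

$$\big|f(\theta+\Delta)-f-\langle\nabla f,\Delta\rangle\big|\le\frac{c_H}{2\sqrt m}\|\Pi\Delta\|^2.$$

Suppress the label in $\ell$. Using first $|\ell'|\le c_l$ and then $\ell''\le c_s$,

$$\begin{aligned}\ell\big(f(\theta+\Delta)\big)&\le\ell\big(f+\langle\nabla f,\Delta\rangle\big)+\tfrac h2\|\Pi\Delta\|^2\\&\le\ell(f)+\ell'(f)\langle\nabla f,\Delta\rangle+\tfrac12\Delta^\top\big(c_s\nabla f\nabla f^\top+h\Pi\big)\Delta.\end{aligned}$$

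The matrix in the last line is positive semidefinite, with norm at most $\beta$ and trace at most $c_s\varrho^2+2Lmh$. Averaging over the samples with the weights in (1) gives (6). $\square$

## D Analysis of Convergence

Consider round $t$. Write $g=\nabla\mathcal L(\theta_{t-1})$, $u=u_t$, $e=R_t^\top R_tu-u$ and $A=A_{\theta_{t-1}}$, with $A=0$ if $\theta_{t-1}\notin\mathcal B$. By (6)–(8), $\operatorname{tr}A\le\chi\tau$.

Given the past, $g$, $u$ and $A$ are fixed. Apply Lemma 3.1 with accuracy $\varepsilon/(4\sqrt\chi)$, once to $S=g^\top$ and once to $S=A^{1/2}$. By (8), each application fails with probability at most $\delta/(2T)$. So with probability at least $1-\delta$, in every round,

$$|\langle g,e\rangle|\le\varepsilon\|g\|\|u\|,\qquad\|A^{1/2}e\|\le\tfrac\varepsilon4\sqrt\tau\,\|u\|.$$

Work on this event, and suppose that the run does not leave $\mathcal B$. The triangle inequality gives $\|A^{1/2}(u+e)\|\le\sqrt M\|u\|$. Substituting $\Delta=-(u+e)$ into (6) yields

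$$\mathcal E_t\le\mathcal E_{t-1}-\langle g,u\rangle+\varepsilon\|g\|\|u\|+\tfrac M2\|u\|^2.\tag{12}$$

### D.1 Single-step scheme

*Proof of Theorem 1.* Here $u=\eta g$. By (12), the bound $\eta M\le1-\varepsilon$ and the PL condition,

$$\mathcal E_t\le\mathcal E_{t-1}-\tfrac12(1-\varepsilon)\eta\|g\|^2\le\big(1-\mu(1-\varepsilon)\eta\big)\mathcal E_{t-1}\le\exp\big(-\mu(1-\varepsilon)\eta\big)\mathcal E_{t-1}.$$

Iterating gives (9). $\square$

### D.2 Multi-step scheme

*Proof of Theorem 2.* The Hessian of $\mathcal L_c$ is an average of matrices $\ell''\nabla f\nabla f^\top+\ell'\nabla^2f$. So $\nabla\mathcal L_c$ is $\beta$-Lipschitz on the convex set $\mathcal B$. Since $\|\theta_{c,k}-\theta_{t-1}\|\le k\eta_{\rm local}G$, equation (5) gives

$$\|u\|\le\eta KG,\qquad\|u-\eta Kg\|\le\frac{\beta\eta^2K^2G}{2\eta_{\rm global}}.$$

Put $a=2\mu\eta K(1-\varepsilon)\in(0,1]$. By (12), the bound $\|g\|\le G$ and the PL condition,

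$$\begin{aligned}\mathcal E_t&\le\mathcal E_{t-1}-(1-\varepsilon)\eta K\|g\|^2+(1+\varepsilon)G\|u-\eta Kg\|+\tfrac M2\eta^2K^2G^2\\&\le(1-a)\mathcal E_{t-1}+(1-\varepsilon)C_2\eta^2K^2G^2.\end{aligned}$$

Summing the geometric series gives $\mathcal E_T\le\exp(-aT)\,\mathcal E_0+(1-\varepsilon)C_2\eta^2K^2G^2/a$, which is (10). $\square$

## E Communication Efficiency

*Proof of Theorem 3.* Two degenerate cases are immediate. If $\phi$ is constant, then $f$ is linear in $\theta$, so $\mathrm{RSS}(0)$ holds and $\chi=1$. If $\ell'=0$ at $\theta_0$ for every sample, then the algorithm never moves, and $\mathcal E_0=0$ by the PL condition.

In all other cases, take $r=2Lm$ by Lemma 3.2. We claim that, outside an event of probability $\delta$,

$$\chi\le\frac{2L}{c_0}\log\frac{3LN}\delta.$$

If $c_0m\le\log(3LN/\delta)$, this follows from $\kappa\ge1$. Otherwise, the conclusion of Lemma B.1 holds for all $N$ inputs with probability at least $1-\delta$. Assumption 4.2, applied to a sample with $\ell'\ne0$, then gives $\kappa\ge c_0m$ and hence $\chi\le2L/c_0$. This proves the claim, so (11) implies (8) for a suitable $c_1$.

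For the communication bound, choose

$$\eta=\min\left\{\frac1{2\mu K(1-\varepsilon)},\frac{\mu\zeta}{C_2KG^2}\right\},\qquad T=\left\lceil\max\left\{1,\frac{C_2G^2}{2\mu^2(1-\varepsilon)\zeta}\right\}\log\frac{2\mathcal E_0}\zeta\right\rceil.$$

Each term in (10) is then at most $\zeta/2$. The algorithm transmits $2CbT$ numbers, and taking the smallest $b$ allowed by (11) gives the stated total. $\square$
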